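# Minimax Estimation of Smooth Functionals over Orthosymmetric Sets

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider the estimation of Fréchet-smooth functionals of a signal in Gaussian white noise of level $\epsilon$. Let the signal lie in any solid orthosymmetric subset of the unit ball. If its squared norm can be estimated with error $O(\epsilon^\gamma)$, where $0<\gamma\le1$, then every functional of smoothness $4-\gamma$ can be estimated with error $O(\epsilon^\gamma\log^6(1/\epsilon))$. The smoothness threshold is sharp, and for ellipsoids the logarithm is unnecessary. For every ellipsoid in the unit ball we also find the risk of the hardest functional of each smoothness, within a power of the logarithm in general and within constants for Sobolev ellipsoids.

**Key Words and Phrases.** Smooth Functionals. Orthosymmetric Sets. Kolmogorov Widths. Signal Detection. Spiked Tensors.

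# 1 Introduction

Suppose a signal $\theta$ is seen through the measurements

$$y_i=\theta_i+\epsilon z_i,\quad i=1,2,\ldots,$$

with independent standard Gaussian $z_i$ and $0<\epsilon\le1$. It belongs to a known subset $\Theta$ of the closed unit ball $\mathbb B$ of $\ell_2$. The difficulty of estimating a functional $F$ is measured by

$$r(F;\Theta,\epsilon)=\inf_{\hat F}\sup_{\Theta}\big(E(\hat F(y)-F(\theta))^2\big)^{1/2}.$$

Given $s>0$, let $k$ be the largest integer strictly below $s$. Let $\mathcal C^s$ consist of the $k$ times Fréchet differentiable functionals which satisfy, on $\mathbb B$ and in operator norm,

$$\|D^jF(\theta)\|\le1\quad(1\le j\le k),\qquad \|D^kF(\theta)-D^kF(\theta')\|\le\|\theta-\theta'\|^{s-k}.$$

Our object is the risk of the hardest such functional,

$$r_s(\Theta,\epsilon)=\sup_{F\in\mathcal C^s}r(F;\Theta,\epsilon).$$

The best understood nonlinear example is $Q(\theta)=\|\theta\|^2$. Donoho and Nussbaum (1990) and Fan (1991) found its rate on Sobolev ellipsoids and other quadratically convex sets, and Cai and Low (2005) treated sparse bodies. For integral functionals of a density, see Bickel and Ritov (1988), Birgé and Massart (1995), and Kerkyacharian and Picard (1996).

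General smooth functionals were introduced into this model by Ibragimov, Nemirovskii and Khas'minskii (1986); see also Nemirovski (2000). They asked when the rate $\epsilon$ is attainable, assuming polynomially decaying Kolmogorov widths and bounds of Hilbert–Schmidt type on the derivatives. Koltchinskii and Zhilova (2021) found the order of $r_s$ for the unit ball of $\mathbb R^d$; see Chang and Kuchibhotla (2026) for recent work on bias reduction. To our knowledge, the order of $r_s$ has not been known for all $s$ even on Sobolev ellipsoids.

We show that, on a very large class of sets, $Q$ decides the rate for all sufficiently smooth functionals. Call $\Theta$ *solid orthosymmetric* if $\theta\in\Theta$ and $|\theta_i'|\le|\theta_i|$ for all $i$ imply $\theta'\in\Theta$. Throughout, $L=\log(e/\epsilon)$.

**Theorem 1** *Let $\Theta\subset\mathbb B$ be solid orthosymmetric. Suppose that, for some $A\ge1$ and $0<\gamma\le1$,*

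$$r(Q;\Theta,\epsilon)\le A\epsilon^\gamma\quad\text{for all }0<\epsilon\le1.\tag{1}$$

*Then for all $s\ge4-\gamma$ and $0<\epsilon\le1$,*

$$r_s(\Theta,\epsilon)\le C(A,\gamma)\,\epsilon^\gamma L^6.$$

*If $\Theta$ is an ellipsoid with nonincreasing semi-axes, the factor $L^6$ may be omitted. For each $\gamma$ there is an ellipsoid satisfying (1) on which the conclusion fails for every $s<4-\gamma$.*

We make three comments. First, $Q/4\in\mathcal C^s$, so on each solid orthosymmetric set $Q$ and the whole class $\mathcal C^4$ have the same optimal polynomial exponent. Second, no convexity, quadratic convexity or width condition is imposed. Sparse bodies and classes with arbitrary combinatorial restrictions on the support are included. Third, (1) cannot be replaced by a bound at a single noise level. At one noise level the hardest functional can be a polynomial of any prescribed degree. This will follow from Theorem 2, which evaluates $r_s$ on every ellipsoid within a power of $L$.

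The proof of Theorem 1 starts from Donoho and Nussbaum's passage to the squared coordinates $\theta_i^2$. Without quadratic convexity, their linear theory no longer describes the minimax risk. We use instead the positivity of the new variables. It implies that whenever signals can be detected, one can select from the data a small set of coordinates that carries nearly all their energy.

Our results concern the worst case over $\mathcal C^s$, and a particular functional may be easier. Functionals that are discontinuous on $\ell_2$, such as integrated squared derivatives, are not covered. We make no claim about computing time, and we do not know whether the logarithms are needed.

Constants $c,C$ depend only on $s$, and on $A,\beta,\gamma$ where these occur. All lemmas are proved in the appendix.

# 2 Minimax Risk for Ellipsoids

Fix $1\ge a_1\ge a_2\ge\cdots\ge0$ with $a_1>0$. Say that $\Theta$ *has widths* $(a_n)$ if, for each $n\ge1$, some linear subspace $V_n$ of dimension less than $n$ is within distance $a_n$ of every point of $\Theta$. An example is the ellipsoid

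$$\mathcal E(a)=\Big\{\theta:\sum_i\theta_i^2/a_i^2\le1\Big\},$$

where $\theta_i=0$ if $a_i=0$. Define

$$\rho_1=\min(a_1,\epsilon),\qquad\rho_\infty=\sup_n\min(a_n,\epsilon\sqrt n),$$

and, for $l\ge2$,

$$\rho_l=\sup_{i_1\le\cdots\le i_{l-1}}\min\Big(a_{i_1}\cdots a_{i_{l-2}}\,a_{i_{l-1}}^2,\ \ \epsilon^l\sqrt{i_1\cdots i_{l-1}}\Big).\tag{2}$$

Two of these quantities are familiar. The error in estimating $\theta$ itself over $\mathcal E(a)$ is of order $\rho_\infty$ (Donoho, Liu and MacGibbon, 1990). The squared detection radius is of order $\rho_2$ (Baraud, 2002).

**Theorem 2** *Let $s>0$ and $\rho=\rho_1+\cdots+\rho_k+\rho_\infty^s$.*

*(i) Suppose $\Theta\subset\mathbb B$ has widths $(a_n)$. If $s\le3$, then $r_s(\Theta,\epsilon)\le C\rho$. If $s>3$, then*

$$r_s(\Theta,\epsilon)\le C(\rho_1+\rho_2+\rho_\infty^s)+CL^k\Big(\rho_\infty(\rho_1+\rho_2)+\sum_{l=3}^k\rho_l\Big)\le CL^k\rho.\tag{3}$$

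*(ii) $r_s(\mathcal E(a),\epsilon)\ge c\rho$.*

*(iii) For $1\le l\le k$, the largest risk over $\mathcal E(a)$ among polynomials in $\mathcal C^s$ of degree at most $l$ lies between $c(\rho_1+\cdots+\rho_l)$ and $CL^l(\rho_1+\cdots+\rho_l)$.*

The upper bounds are proved in section 3 and the lower bounds in section 5. For power laws the terms are easy to compute.

**Lemma 1** *Suppose $a_n\le\max\{b,\,A(n/M)^{-\beta}\}$, where $b\ge0$, $M\ge1$ and $\beta>0$. Put $e_l=2\beta l^2/(2\beta l+l-1)$. Then $e_2<e_3<\cdots$, and for $2\le l\le k$,*

$$\rho_l\le b^2+C(\epsilon\sqrt M)^{e_l}.$$

*Also $\rho_\infty\le b+C(\epsilon\sqrt M)^{2\beta/(2\beta+1)}$.*

**Theorem 3** *Let $\beta>0$, $s>0$ and $a_n=n^{-\beta}$. Then*

$$r_s(\mathcal E(a),\epsilon)\asymp\epsilon+\epsilon^{8\beta/(4\beta+1)}+\epsilon^{2\beta s/(2\beta+1)}.\tag{4}$$

*The upper bound holds for every $\Theta\subset\mathbb B$ with widths $a_n\le An^{-\beta}$.*

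To see this, use Lemma 1 with $b=0$ and $M=1$. Each term multiplying $L^k$ in the first bound of (3) is smaller than $\epsilon+\epsilon^{e_2}$ by a power of $\epsilon$, so the logarithms disappear. For the lower bound, take $n\asymp\epsilon^{-4/(4\beta+1)}$ in $\rho_2$ and $n\asymp\epsilon^{-2/(2\beta+1)}$ in $\rho_\infty$. When $s\le2$, any term of (4) missing from $\rho$ is dominated by the last one.

The middle term of (4) is the Donoho–Nussbaum rate. The separate lower bounds in (4) are known; the point is that no fourth term occurs.

For other ellipsoids every degree matters. Fix $l\ge2$ and $s>l$. Take $\epsilon$ so that $d=\epsilon^{-2-1/l}$ is an integer, and let $\Theta$ be the ball of radius $b=\epsilon^{(l+1)/(2l^2)}$ in $\mathbb R^d$. Then

$$\rho_j=\min\big(b^j,\epsilon^{1-(j-1)/(2l)}\big),\qquad\rho_\infty=b.$$

The largest term of $\rho$ is $\rho_l=\epsilon^{(l+1)/(2l)}$, and some polynomial of degree $l$ has risk at least $c\rho_l$. All polynomials in $\mathcal C^s$ of lower degree have risk at most $CL^l\epsilon^{1/(2l)}\rho_l$.

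# 3 Estimating the Taylor Expansion

We expand $F$ about a pilot estimate, as in Nemirovski (2000). By adding auxiliary Gaussian noise, one can turn $y$ into $N$ independent observations at noise level $\epsilon\sqrt N$. Averaging over the auxiliary noise afterwards does not increase the risk.

Let $\Theta$ have widths $(a_n)$, and form observations $y^0,\ldots,y^k$ at level $\sigma=\epsilon\sqrt{k+1}$. Let $P_\kappa$ be the orthogonal projection onto $V_1+V_2+V_4+\cdots+V_{2^\kappa}$. Then

$$P_0=0,\qquad\operatorname{rank}P_\kappa<2^{\kappa+1},\qquad\|\theta-P_\kappa\theta\|\le a_{2^\kappa}\quad(\theta\in\Theta).\tag{5}$$

Let $\kappa$ be the least index with $a_{2^\kappa}\le\rho_\infty$. It exists because $a_n\le\rho_\infty$ once $\epsilon\sqrt n\ge1$. Either $\kappa=0$, or minimality gives $\epsilon2^{(\kappa-1)/2}\le\rho_\infty$. Hence $\|P_\kappa y^0-\theta\|/\rho_\infty$ has bounded moments of every order.

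From a fixed countable dense subset of $\Theta$, choose a point $\hat\theta$ whose distance to $P_\kappa y^0$ is within $\rho_\infty$ of the infimum. Put

$$h=\theta-\hat\theta,\qquad\xi=2+\|h\|/\rho_\infty.$$

Since $\|h\|\le2\|P_\kappa y^0-\theta\|+\rho_\infty$, the moments of $\xi$ are also bounded. Taylor's formula gives

$$\Big|F(\theta)-F(\hat\theta)-\sum_{j=1}^k\frac1{j!}D^jF(\hat\theta)(h,\ldots,h)\Big|\le\|h\|^s.\tag{6}$$

Given $y^0$, the sequences $w^p=y^p-\hat\theta$ are independent observations of $h$.

**Lemma 2** *Let $T$ be a symmetric $j$-linear form of norm at most 1, with $1\le j\le k$. From independent observations $w^p=h+\sigma z^p$, $1\le p\le k$, one can construct an estimate of $T(h,\ldots,h)$ whose root mean squared error, for every $h\in\Theta-\Theta$, is at most*

$$C\rho_1\quad(j=1),\qquad C(\rho_1+\rho_2)\quad(j=2),\qquad C\xi^jL^j\sum_{l=1}^j\rho_\infty^{j-l}\rho_l\quad(j\ge3).$$

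The estimate splits each argument into dyadic blocks and retains only some combinations of blocks. Truncations of this kind were used for particular functionals by Kerkyacharian and Picard (1996) and by Robins, Li, Tchetgen and van der Vaart (2008).

Apply the lemma to each term of (6) and average over $y^0$. This proves Theorem 2(i). For a polynomial of degree $l$ the expansion stops at $j=l$ with no remainder, which gives the upper bound in (iii).

# 4 Orthosymmetric Sets

Condition (1) need not give small widths. We show that it does give small widths after the subspaces are chosen from the data.

In this section $\Theta\subset\mathbb B$ is solid orthosymmetric, and $\theta_S$ is $\theta$ with the coordinates outside $S$ set to zero. Say that radius $\tau$ is *detectable at level* $\eta$ if, at noise level $\eta$, some test of $\theta=0$ against $\{\theta\in\Theta:\|\theta\|\ge\tau\}$ has both error probabilities at most $1/4$. Under (1), take an estimate of $Q$ with error at most $2A\eta^\gamma$ and compare it with $\tau^2/2$. Chebyshev's inequality shows that each $0<\tau\le1$ is detectable at level

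$$\eta(\tau)=(\tau^2/8A)^{1/\gamma}.$$

Putting $\beta=\gamma/(8-4\gamma)$, we have

$$\Big(\frac{\tau}{\eta(\tau)}\Big)^4=C\tau^{-1/\beta},\qquad\frac{8\beta}{4\beta+1}=\gamma,\qquad\frac{2\beta}{2\beta+1}=\frac{\gamma}{4-\gamma}.\tag{7}$$

We use detectability only through the classical second moment argument (Ingster and Suslina, 2003). Take a finitely supported prior on the alternative and give the coordinates independent random signs. The resulting law of the data is at total variation distance at least $1/2$ from pure noise, so its $\chi^2$ divergence is at least 1. For independent draws $\theta,\theta'$ from the prior, this says

$$E\prod_i\cosh(\theta_i\theta_i'/\eta^2)\ge2.\tag{8}$$

The next lemma is the main step. It turns (8) into short lists of coordinate sets, one of which carries a noticeable amount of the energy of any sufficiently large signal.

**Lemma 3** *Let $\tau$ be detectable at a level $\eta\in[\epsilon,1]$. There are families $\mathcal B_1,\mathcal B_2,\ldots$ of nonempty sets of at most $e^{CL}$ coordinates, with $|\mathcal B_j|\le e^{CjL}$, having the following property. For each $\theta\in\Theta$ with $\|\theta\|\ge2\tau$, some $j$ and some $B\in\mathcal B_j$ satisfy*

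$$\|\theta_B\|^2\ge\frac{c\eta^2}{L}\big(\sqrt{j|B|}+j\big).$$

The statement resembles the duality between spread measures and small covers used by Frankston, Kahn, Narayanan and Park (2021), though we do not use their theorem. Since deleting coordinates keeps a vector in $\Theta$, the lemma can be iterated.

**Lemma 4** *Under the hypothesis of Lemma 3, there are families $\mathcal U_J$, $J\ge1$, with $|\mathcal U_J|\le e^{CJL}$ and*

$$\sqrt{J|U|}+J\le CL\tau^2/\eta^2\quad(U\in\mathcal U_J),\tag{9}$$

*such that each $\theta\in\Theta$ with $4\tau\le\|\theta\|\le8\tau$ satisfies $\|\theta_U\|^2\ge c_0\tau^2/L$ for some $U\in\bigcup_J\mathcal U_J$. The constants are absolute.*

**Theorem 4** *(Selection of Coordinates) Let $\Theta\subset\mathbb B$ be solid orthosymmetric and satisfy (1). There are an integer $m\ge0$ with $4^{-m}\le C(\epsilon L^3)^\gamma$ and a randomized rule selecting sets $\emptyset=S_0\subset S_1\subset\cdots\subset S_m$ from the data, with $|S_\nu|\le CL^32^{\nu/\beta}$, such that for every $\theta\in\Theta$,*

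$$P\big\{\|\theta-\theta_{S_\nu}\|\le2^{-\nu}\text{ for all }\nu\le m\big\}\ge1-\epsilon^2.$$

A related result of Jia and Polyanskiy (2025) bounds the difficulty of estimating $\theta$ by that of detection, for convex orthosymmetric sets. We need the selected sets themselves, down to accuracies finer than that to which $\theta$ can be estimated.

To prove Theorem 4, put $\tau_\nu=2^{-\nu-2}$ and $\eta_\nu=\eta(\tau_\nu)$. Let $m$ be the largest $\nu\ge1$ with $\eta_\nu\ge C_*\epsilon L^3$, or zero if there is none. The constant $C_*\ge1$ is chosen below. Maximality gives the bound on $4^{-m}$, and $\eta_\nu\le4^{-\nu}$ gives $m\le L$.

The rule has $m$ stages of $\lceil128L/c_0\rceil$ rounds each. Every round uses a fresh observation, at a common noise level $\sigma\le CL\epsilon$. In a round of stage $\nu$, let $S$ be the set selected so far, and take the families of Lemma 4 for $(\tau,\eta)=(\tau_\nu,\eta_\nu)$. By (9) they have finitely many members in all. Add to $S$ a member $U$ maximizing

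$$W(U)=\sum_{i\in U\setminus S}(y_i^2-\sigma^2),$$

doing nothing if the families are empty. Let $S_\nu$ be the set at the end of the stage. By (9) and (7), a stage adds at most $CL^3(\tau/\eta)^4\le CL^32^{\nu/\beta}$ coordinates. Summing over stages gives the size bound.

Condition on the earlier rounds, and suppose $\|\theta-\theta_S\|\le8\tau$. Recall that $P\{|\chi_d^2-d|>2\sqrt{dx}+2x\}\le2e^{-x}$ (Laurent and Massart, 2000, Lemma 1). Together with the Gaussian tail bound, this gives, with probability at least $1-4e^{-x}$,

$$\big|W(U)-\|\theta_{U\setminus S}\|^2\big|\le2\sigma^2\big(\sqrt{|U|x}+x\big)+16\sigma\tau\sqrt{2x}.\tag{10}$$

For $U\in\mathcal U_J$ take $x=C'JL$. If $C'$ is large, the failure probabilities over all sets and rounds sum to at most $\epsilon^2$. By (9), the right side of (10) is at most $C\tau^2(u+u^2)$, where $u=\sigma L/\eta\le C/(C_*L)$. Choose $C_*$ to make this at most $c_0\tau^2/(4L)$.

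Suppose no failure occurs. If $\|\theta-\theta_S\|\ge4\tau$, Lemma 4 applies to $\theta-\theta_S\in\Theta$, and the round lowers $\|\theta-\theta_S\|^2$ by at least $c_0\tau^2/(2L)$. A stage that starts with residual norm at most $8\tau_\nu=2^{-\nu+1}$ therefore ends with residual norm at most $2^{-\nu}$. Theorem 4 follows by induction from $\|\theta\|\le1$.

We can now prove Theorem 1. Since $\mathcal C^s\subset2\mathcal C^{s'}$ for $s'<s$, it is enough to take $s=4-\gamma$, so that $k\le3$. We may assume $\epsilon$ is small, because $F$ varies by at most 2 on $\mathbb B$.

Split the data in two and apply Theorem 4 to the first half. With probability at least $1-2\epsilon^2$, the signal lies in

$$\Theta'=\{\theta\in\mathbb B:\|\theta-\theta_{S_\nu}\|\le2^{-\nu}\text{ for all }\nu\le m\}.$$

This set has countably many possible values, and it always has widths

$$a_n=\min\big\{1,\ \max\big(2^{-m},C(n/L^3)^{-\beta}\big)\big\}.$$

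For these widths, Lemma 1 with $M=L^3$ and the identities (7) give

$$\rho\le C\big(4^{-m}+(\epsilon L^{3/2})^\gamma\big)\le C\epsilon^\gamma L^3.$$

Apply the estimate of Theorem 2(i) for $\Theta'$ to the second half, and truncate it to the range of $F$ on $\mathbb B$. Its root mean squared error over $\Theta$ is at most $CL^3\rho+C\epsilon\le C\epsilon^\gamma L^6$.

Next let $\Theta=\mathcal E(a)$ and $a_n>0$. Apply (8), with $\tau=a_n$, to the single vector having $n$ leading coordinates $a_n/\sqrt n$ and the rest zero. Since $\cosh t\le e^{t^2/2}$, we get $n\le(a_n/\eta(a_n))^4$, that is, $a_n\le Cn^{-\beta}$. Theorem 3 and (7) now give $r_s\le C\epsilon^\gamma$.

Finally, for $a_n=n^{-\beta}$, Theorem 3 gives both (1) and $r_s\ge c\epsilon^{\gamma s/(4-\gamma)}$. So the threshold $4-\gamma$ cannot be lowered.

# 5 Rate Optimality

It remains to prove the lower bounds in Theorem 2. Let $\Theta=\mathcal E(a)$ and write $r_s=r_s(\Theta,\epsilon)$.

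If $k\ge1$, the functional $\theta_1/2$ and the two points $(\pm\rho_1,0,0,\ldots)$ give $r_s\ge c\rho_1$.

For $\rho_\infty^s$ we use Theorem 2.2 of Koltchinskii and Zhilova (2021), with smoothness $k+3/2$. It implies the following. If $\sigma^2n\ge1$, there is a function $f$ on $\mathbb R^n$, bounded by 1 together with its first $k+1$ derivatives, whose risk over the unit ball at noise level $\sigma$ is at least $c$. Put $b=\min(a_n,\epsilon\sqrt n)$ and, if $b>0$, take $\sigma=\epsilon/b$. The functional $\frac12b^sf(\theta_1/b,\ldots,\theta_n/b)$ belongs to $\mathcal C^s$, and $\Theta$ contains the ball of radius $b$ in $\mathbb R^n$. Hence $r_s\ge cb^s$, and so $r_s\ge c\rho_\infty^s$.

For $2\le l\le k$ we prove $r_s\ge c\rho_l$ by induction, using only polynomials of degree at most $l$. The idea is to draw the functional and the signal together from a spiked tensor model, and then reveal the functional to the statistician.

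Fix $i_1\le\cdots\le i_{l-1}$, and let $v>0$ be the corresponding minimum in (2). Let $n_0\ge2l$ be a constant chosen below. If $i_1\le n_0$, deleting $i_1$ shows that $v\le\sqrt{n_0}\,\rho_{l-1}$, and the induction hypothesis applies. So assume $i_1>n_0$, and put $i_l=i_{l-1}=d$.

Let $b_p=a_{i_p}$ for $p\le l-2$, and choose $b_{l-1}=b_l\le a_d$ so that $\prod_{p\le l}b_p=v$. Put $\lambda_p=b_p^2/(i_p\epsilon^2)$. Then

$$d\prod_{p=1}^l\lambda_p\le1,\qquad\lambda_{l-1}=\lambda_l\le1,\qquad d\lambda_l\le i_p\lambda_p\quad(p\le l).\tag{11}$$

The first inequality comes from the definition of $v$. The second follows because $\lambda_l$ is the smallest of the $\lambda_p$, and the third says that $b_l\le b_p$.

Let $n_p=\lfloor i_p/l\rfloor$ and $n=n_l$. The sets $I_p=\{p,p+l,\ldots,p+(n_p-1)l\}$ are disjoint, and $I_p\subset\{1,\ldots,i_p\}$. Let $u_p$ be the unit vector supported on $I_p$ with independent symmetric entries $\pm n_p^{-1/2}$, independently for each $p$. Then

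$$\theta=\sum_{p=1}^lb_p\sqrt{n_p/i_p}\;u_p$$

belongs to $\Theta$, since $n_p/i_p\le1/l$. Independently, take a fair coin $\omega\in\{0,1\}$ and an array $G$ of independent standard Gaussians indexed by $I_1\times\cdots\times I_l$. Define

$$T=G+\omega\,\delta\sqrt n\;u_1\otimes\cdots\otimes u_l.$$

**Lemma 5** *There is $\delta\in(0,1]$, depending only on $l$, for which the laws of $(T,y)$ given $\omega=0$ and given $\omega=1$ are within total variation distance $1/4$.*

Without the side information $y$, this is a second moment calculation of the kind made by Montanari, Reichman and Zeitouni (2015).

Regard $T$ as an $l$-linear form. A union bound over $1/(2l)$-nets of the $l$ unit spheres shows that $\|T\|\le C_0\sqrt n$ with probability at least $0.99$. On that event, for a suitable constant $C_1$, the polynomial

$$F_T(x)=\frac{T(x_{I_1},\ldots,x_{I_l})}{C_1\sqrt n}$$

belongs to $\mathcal C^s$. At the random signal,

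$$F_T(\theta)=\Delta\Big(\omega+\frac{\zeta}{\delta\sqrt n}\Big),\qquad\Delta=\frac{\delta v}{C_1}\prod_p\sqrt{n_p/i_p}\ge cv,$$

where $\zeta=G(u_1,\ldots,u_l)$ is standard Gaussian. Choose $n_0$ so that $|\zeta|\le\delta\sqrt n/4$ with probability at least $0.99$.

Let $\hat F=E[F_T(\theta)\mid T,y]$. Given $T$, this is the Bayes estimate of a fixed functional under a prior on $\Theta$. Its conditional mean squared error is therefore at most $r_s^2$ whenever $\|T\|\le C_0\sqrt n$.

Guess that $\omega=1$ when $\hat F>\Delta/2$. By Chebyshev's inequality the guess is wrong with probability at most $0.02+16r_s^2/\Delta^2$. By Lemma 5 every guess is wrong with probability at least $3/8$. Hence $r_s\ge\Delta/7\ge cv$.

The argument is unchanged if $r_s$ is replaced by the largest risk among polynomials in $\mathcal C^s$ of degree at most $l$. This completes the proof of Theorem 2.

# 6 Comparison: Optimal Recovery

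Replace the Gaussian noise by a deterministic error of norm at most $\epsilon$. For $s\ge1$, evaluating $F\in\mathcal C^s$ at any point of $\Theta$ consistent with the data gives error at most $2\epsilon$. On an ellipsoid, a linear functional shows that this order is best possible.

Donoho and Nussbaum (1990) observed that for $Q$ random noise can be more harmful than deterministic noise. We can say exactly which ellipsoids are free of this effect throughout $\mathcal C^s$.

**Theorem 5** *Let $s>1$. Then $r_s(\mathcal E(a),\epsilon)=O(\epsilon)$ if and only if*

$$a_n=O(n^{-\beta}),\qquad\beta=\max\Big(\frac14,\frac1{2s-2}\Big).$$

Sufficiency follows from Theorem 3. For necessity, use Theorem 2(ii). At $\epsilon=a_nn^{-1/2}$, the bound $\rho_\infty^s=O(\epsilon)$ gives $a_n^{s-1}=O(n^{-1/2})$, which suffices when $s\le3$. When $s>3$, the bound $\rho_2=O(\epsilon)$ at $\epsilon=a_nn^{-1/4}$ gives $a_n=O(n^{-1/4})$.

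The two critical exponents go back to Ibragimov, Nemirovskii and Khas'minskii (1986). Theorem 5 includes the endpoints and needs no regularity of $(a_n)$. For a general solid orthosymmetric set, Theorem 1 with $\gamma=1$ shows that if $Q$ can be estimated at the deterministic rate, then so can every member of $\mathcal C^3$, up to the factor $L^6$.

# 7 Appendix: Proofs

## 7.1 Proof of Lemma 1

Consider a tuple in (2). If $a_{i_{l-1}}\le b$, the minimum is at most $b^2$. Otherwise $a_{i_p}\le A(i_p/M)^{-\beta}$ for every $p$. Put $N=\prod_{p<l}(i_p/M)$. Since $i_{l-1}/M\ge N^{1/(l-1)}$, the minimum is at most

$$\min\big(A^lN^{-\beta l/(l-1)},\ (\epsilon\sqrt M)^l\sqrt N\big)\le C(\epsilon\sqrt M)^{e_l}.$$

The bound for $\rho_\infty$ follows in the same way from $\min(AN^{-\beta},\epsilon\sqrt{MN})$, with $N=n/M$. Finally, $1/e_l=1/l+(l-1)/(2\beta l^2)$ is strictly decreasing for $l\ge2$.

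## 7.2 Proof of Lemma 2

By (5), $\|h-P_\kappa h\|\le2a_{2^\kappa}$, and in particular $\|h\|\le2a_1$. For $j=1$, use $T(w^1)$ if $\epsilon\le a_1$, and zero otherwise.

Let $K$ be the least integer with $2^K\ge\epsilon^{-4}$. Then $K+1\le CL$ and $a_{2^K}^2\le\rho_2$.

For $j=2$, let $P=P_\kappa$, where $\kappa$ is least with $a_{2^\kappa}^2\le\rho_2$. Minimality gives $\epsilon^2\sqrt{\operatorname{rank}P}\le2\rho_2$. The estimate $T(Pw^1,(2I-P)w^2)$ has mean $T(h,h)-T(h-Ph,h-Ph)$, so its bias is at most $4\rho_2$. Its standard deviation is at most

$$4\sigma\|h\|+2\sigma^2\sqrt{\operatorname{rank}P}\le C(\rho_1+\rho_2).$$

For $j\ge3$, put $\Pi_\kappa=P_{\kappa+1}-P_\kappa$ for $\kappa<K$, and $\Pi_K=I-P_K$. With $b_\kappa=\min(a_{2^\kappa},\rho_\infty)$ we have $\|\Pi_\kappa h\|\le\xi b_\kappa$. The target is a sum of $(K+1)^j$ terms

$$T(\Pi_{\kappa_1}h,\ldots,\Pi_{\kappa_j}h),$$

and by symmetry we may arrange that $\kappa_1\le\cdots\le\kappa_j$ in each. Estimating a term by zero costs at most $\xi^j\prod_pb_{\kappa_p}$. We do so if $\kappa_{j-1}=K$, at a cost of at most $\xi^j\rho_\infty^{j-2}\rho_2$.

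Otherwise the unbiased estimate $T(\Pi_{\kappa_1}w^1,\ldots,\Pi_{\kappa_j}w^j)$ is also available. It is well defined because the first $j-1$ arguments are finite-dimensional and the form is bounded and linear in the last.

Its error is a sum over nonempty $S\subset\{1,\ldots,j\}$. The summand for $S$ has the noise $\sigma\Pi_{\kappa_p}z^p$ in each position $p\in S$ and the signal $\Pi_{\kappa_p}h$ elsewhere. Condition on all noises except the one in position $\max S$. The summand is then a centered Gaussian, with standard deviation at most $\sigma$ times the product of the norms of the other arguments. By independence and (5), its root mean square is at most

$$C\xi^j\,v_S\prod_{p\notin S}b_{\kappa_p},\qquad v_S=\epsilon^{|S|}\prod_{p\in S,\ p\ne\max S}2^{\kappa_p/2}.$$

Use zero if $\prod_pb_{\kappa_p}\le\sum_Sv_S\prod_{p\notin S}b_{\kappa_p}$, and the unbiased estimate otherwise. This choice does not depend on $h$, and its error is at most

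$$C\xi^j\sum_S\min\Big(\prod_{p\in S}b_{\kappa_p},\ v_S\Big)\prod_{p\notin S}b_{\kappa_p}.$$

The minimum is at most $\rho_{|S|}$. This is immediate for $|S|=1$. For $|S|\ge2$, use the indices $2^{\kappa_p}$, $p\in S\setminus\{\max S\}$, in (2), and recall that $(a_n)$ is nonincreasing. The last product is at most $\rho_\infty^{j-|S|}$. Summing over the $(K+1)^j$ terms proves the lemma.

## 7.3 Proof of Lemma 3

Among the vectors of $\Theta$ of norm at least $\tau$, call $\theta$ *low* if all $|\theta_i|\le\eta$, and *high* if all its nonzero coordinates exceed $\eta$ in modulus. A vector of $\Theta$ of norm at least $2\tau$ becomes low or high after some coordinates are deleted. So it suffices to construct families for each class and merge them.

Fix a nonempty class, and attach to each of its members the vector

$$x_i=\min\big(\theta_i^2/\eta^2,\ |\theta_i|/\eta\big).$$

Then $x\ge0$ and $\sum_ix_i\le\eta^{-2}$. For two members of the class, $\cosh(\theta_i\theta_i'/\eta^2)\le e^{x_ix_i'}$. This follows from $\cosh t\le e^{t^2}$ in the low class and from $\cosh t\le e^{|t|}$ in the high class. Thus (8) gives $Ee^{\langle x,x'\rangle}\ge2$ for every finitely supported prior on the class.

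First we find a family of tensors that serves for all $x$. In the Hilbert sum of the tensor powers of $\ell_2$, put

$$\Phi(x)=\big(x^{\otimes j}/\sqrt{j!}\big)_{j\ge1},\qquad\langle\Phi(x),\Phi(x')\rangle=e^{\langle x,x'\rangle}-1.$$

Every convex combination of the vectors $\Phi(x)$ has norm at least 1. Take the point of least norm in their closed convex hull, and normalize it to a unit vector $N=(N_j)$. Its entries are nonnegative, and $\langle\Phi(x),N\rangle\ge1$ for every $x$ in the class. Hence for each $x$ some $j\ge1$ satisfies

$$\langle x^{\otimes j},N_j\rangle\ge2^{-j}\sqrt{j!}\ge\big(0.3\sqrt j\big)^j.\tag{12}$$

Second, we replace $N_j$ by a short list of unit vectors. For a word $w=(i_1,\ldots,i_q)$ of length $q\le j$, let $\nu(w)$ be the $\ell_2$ norm of the slice $N_j(w,\cdot)$, and put $x^w=x_{i_1}\cdots x_{i_q}$. Then $\nu(\emptyset)\le1$, and $\nu(w)^2=\sum_i\nu(wi)^2$ if $q<j$.

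Set $\delta=\eta^2/10$, and call $w$ *heavy* if $\nu(w)\ge\delta^j$. Prefixes of heavy words are heavy, and there are at most $\delta^{-2j}$ heavy words of each length. Each heavy word of length less than $j$ defines a nonnegative unit vector

$$g_w=\big(\nu(wi)/\nu(w)\big)_{i\ge1}.$$

These vectors do not depend on $x$. Let $\mu$ be the largest of the numbers $\langle x,g_w\rangle$, or zero if there are none.

Let $\Sigma_q$ be the sum of $x^w\nu(w)$ over the heavy words of length $q$. Then $\Sigma_0\le1$. Because all terms are nonnegative, for $q<j$,

$$\Sigma_{q+1}\le\sum_{w\text{ heavy},\,|w|=q}x^w\nu(w)\langle x,g_w\rangle\le\mu\Sigma_q.$$

So the heavy words of length $j$ contribute at most $\mu^j$ to the left side of (12). The other words contribute at most $\delta^j(\sum_ix_i)^j\le0.1^j$. Therefore $\mu+0.1\ge0.3\sqrt j$, and some $g=g_w$ has $\langle x,g\rangle\ge0.2\sqrt j$.

Third, we pass from vectors to sets. Let $\ell=\lceil\log_2(1/\delta)\rceil\le CL$. The level sets of $g$ are

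$$B_q=\{i:2^{-q-1}<g_i\le2^{-q}\},\qquad0\le q<\ell.$$

Let $\mathcal B_j$ consist of the nonempty level sets of all the $g_w$. It has at most $j\ell\delta^{-2j}\le e^{CjL}$ members, each of size at most $4^\ell\le e^{CL}$.

Write $x(B)=\sum_{i\in B}x_i$. Coordinates outside the level sets contribute at most $0.1$ to $\langle x,g\rangle$. Also $\sum_q4^{-q}|B_q|\le4$. Hence

$$\sum_q2^{-q}x(B_q)\ge0.1\sqrt j,\qquad\sum_q2^{-q}\sqrt{|B_q|}\le2\sqrt\ell.$$

Some $B\in\mathcal B_j$ therefore satisfies $x(B)\ge\sqrt{t|B|}$, with $t=j/(400\ell)$. Since both $x_i$ and $x_i^2$ are at most $\theta_i^2/\eta^2$,

$$\frac{\|\theta_B\|^2}{\eta^2}\ge\max\Big(x(B),\frac{x(B)^2}{|B|}\Big)\ge\max\big(\sqrt{t|B|},\,t\big)\ge\frac cL\big(\sqrt{j|B|}+j\big).$$

## 7.4 Proof of Lemma 4

Let $\mathcal U_J$ consist of the unions $B_1\cup\cdots\cup B_p$, with $B_i\in\mathcal B_{j_i}$ and $\sum_ij_i=J$, that satisfy (9). There are at most $2^J$ compositions of $J$, so $|\mathcal U_J|\le e^{CJL}$.

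Start from $\theta$. While the current vector has norm at least $2\tau$, apply Lemma 3 to it and delete the coordinates in the resulting set $B$. Each step removes squared norm at least $c\eta^2/L$, so the process stops. The total removed is between $12\tau^2$ and $64\tau^2$.

Give the step $(B,j)$ the label $q=\lceil\log_2\max(1,|B|/j)\rceil$. There are at most $CL$ labels, so the steps with some one label $q$ remove at least $c_0\tau^2/L$. Let $U$ be the union of their sets and $J$ the sum of their indices. Then $\|\theta_U\|^2\ge c_0\tau^2/L$ and $|U|\le2^qJ$. Summing over these steps,

$$\sqrt{J|U|}+J\le2\sum2^{q/2}j\le3\sum\big(\sqrt{j|B|}+j\big)\le CL\tau^2/\eta^2.$$

This is (9), so $U\in\mathcal U_J$.

## 7.5 Proof of Lemma 5

The law of $y$ does not depend on $\omega$. Given $y$, the array $T$ is standard Gaussian if $\omega=0$. If $\omega=1$, it is a mixture of shifted Gaussians over the posterior of $u=(u_p)$. The $\chi^2$ divergence of the second joint law from the first therefore satisfies

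$$1+\chi^2=E\exp\Big(\delta^2n\prod_{p=1}^lt_p\Big),\qquad t_p=\langle u_p,u_p'\rangle,$$

where $u,u'$ are conditionally independent draws from the posterior, and the expectation includes $y$.

The $t_p$ are independent. Each is an average of $n_p$ independent signs with mean

$$m_p=E\tanh^2\big(\lambda_p+\sqrt{\lambda_p}\,Z\big)\le\min(1,\lambda_p+\lambda_p^2)\le2\lambda_p,$$

where $Z$ is standard Gaussian. By Hoeffding's lemma, $x_p=t_p-m_p$ is sub-Gaussian with variance factor $1/n_p$. Consequently $E\exp(n_px_p^2/4)\le\sqrt2$.

Call $p$ *large* if $|t_p|>4\lambda_p$, in which case $|t_p|\le2|x_p|$. We bound $d\prod_p|t_p|$ in three cases, using (11) and $|t_p|\le1$.

- If no index is large, it is at most $4^ld\prod_p\lambda_p\le4^l$.
- If $l-1$ or $l$ is large, let $p$ be the one with greater $|t_p|$. It is large because $\lambda_{l-1}=\lambda_l$, and the bound is $dt_p^2\le4i_px_p^2$.
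- If neither of these is large but some $p\le l-2$ is, the bound is $16d\lambda_l^2|t_p|\le16i_p\lambda_p|t_p|\le4i_pt_p^2\le16i_px_p^2$.

Since $n\le d$ and $i_p\le2ln_p$, in all cases

$$n\prod_pt_p\le4^l+32l\sum_pn_px_p^2.$$

If $128l\delta^2\le1$, independence and Jensen's inequality give

$$1+\chi^2\le\exp(4^l\delta^2)\,2^{64l^2\delta^2}.$$

Choose $\delta$ so that $\chi^2\le1/4$. The total variation distance is then at most $\frac12\sqrt{\chi^2}\le1/4$.
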